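\documentclass[conference,a4paper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}

\begin{document}

\title{Minimum Distance Stop-Feedback Coding: A Counterexample and Short Proofs of Corrected Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stop-feedback lets a receiver end a transmission once its decision is reliable. Papoutsidakis, Piechocki, and Doufexi stated an achievability bound in which reliability is judged from the distance to the nearest codeword. We show that their general theorem is false as stated, and we prove two corrected forms in a few lines each. One conditions on the transmission not having stopped. The other keeps the original conditioning and gives error probability at most $\epsilon/(1-\epsilon)$ in place of $\epsilon$, provided that the test is monotone and the likelihood depends on the codeword only through the distance. Their Gaussian theorem is true as stated, for the trivial reason that its power constraint leaves the first symbol free. For the intended Gaussian codebook, we prove their bound with error probability at most $\epsilon$ when testing starts at the second symbol.
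\end{abstract}

\section{Introduction}

Variable-length stop-feedback (VLSF) codes model incremental redundancy schemes, in which the receiver collects symbols until it is ready to acknowledge. Non-asymptotic bounds on their average blocklength measure the latency that this feedback saves. This paper concerns such bounds for minimum distance decoding.

Accepting a message when its posterior probability is high goes back to Forney \cite{forney}, and is applied to short packets in \cite{williamson}. Polyanskiy et al.\ \cite{ppv} obtain a computable bound by giving each codeword its own stopping time, based on the information density. Asymptotic results for Gaussian channels appear in \cite{truong}. More recently, \"Ostman \cite{ostman} tightens the analysis of threshold decoding by ranking the codewords that cross the threshold together.

Papoutsidakis et al.\ \cite{ppd} stop when the probability of error, conditioned on the output and the current minimum distance, is at most $\epsilon$. Their main theorem \cite[Th.~1]{ppd} asserts that the mean of this stopping time is achievable with error probability $\epsilon$, and \cite[Th.~2]{ppd} is its Gaussian form. However, the decision to stop also depends on the earlier minimum distances. The conditioning omits them, so a guarantee at each fixed time need not hold at the stopping time.

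We show that the main theorem of \cite{ppd} cannot be proved at full strength, because it is false, even when minimum distance decoding is maximum likelihood (Theorem~\ref{thm:counter}). It holds with one more event in the conditioning. It also holds up to a factor $1/(1-\epsilon)$ in the error probability if the test is monotone and the distance determines the likelihood (Theorem~\ref{thm:general}).

The Gaussian theorem, exactly as stated, has a three-line proof that exploits its asymptotic power constraint (Proposition~\ref{prop:literal}). The substantive question concerns the Gaussian random codebook. For that codebook we prove the bound with one restriction: no test is made after the first symbol (Theorem~\ref{thm:gauss}). One application of Bayes' rule replaces the density of the minimum, the derivation \cite[(39)]{ppd}, and the symmetry argument of \cite[App.~A]{ppd}. The codebook, decoder, and test are those of \cite{ppd}, and the use of one stopping time per codeword follows \cite{ppv}.

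Section~\ref{sec:notation} fixes the notation. Section~\ref{sec:general} contains the general bound and the counterexample, and Section~\ref{sec:gauss} treats the Gaussian channel. Section~\ref{sec:num} bounds the cost of the omitted test, and Section~\ref{sec:concl} concludes.

\section{Notation and Definitions}
\label{sec:notation}

We write $\bx^n=(x_1,\dots,x_n)$. Alphabets are standard Borel spaces. We take $M\geq2$ and $0<\epsilon<1$. The gamma density with shape $\kappa$ and scale $\theta$ is $f_\Gamma(x;\kappa,\theta)$. The non-central chi-squared density with $n$ degrees of freedom and non-centrality $\nu$ is
\begin{align}
f_{\chi^2_n}(x;\nu)=\frac{x^{n/2-1}e^{-(x+\nu)/2}}{2^{n/2}}
\sum_{i\geq0}\frac{(\nu x/4)^i}{i!\,\Gamma(i+n/2)}.
\label{eq:series}
\end{align}

\begin{definition}[\cite{ppv,ppd}]
An $(l,M,\epsilon)$ VLSF code for a memoryless channel consists of a shared random variable $U$, encoders $f_n$, decoders $g_n$, and a stopping time $\tau$ of the filtration $\sigma\{U,\bY^n\}$. The message $W$ is uniform on $\{1,\dots,M\}$ and independent of $U$, the $n$th input is $f_n(U,W)$, and
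\begin{align}
\E[\tau]\leq l,\qquad P(g_\tau(U,\bY^\tau)\neq W)\leq\epsilon.
\end{align}
\end{definition}

Let $U$ consist of independent and identically distributed (i.i.d.) infinite codewords $\bX_1,\dots,\bX_M$, and let $\bY$ be the output when all of $\bX_W$ is sent. For a non-negative distance function $d$, put
\begin{align}
S_{j,n}=d(\bX_j^n,\bY^n),\qquad K_n=\min_j S_{j,n}.
\end{align}
Let $J_n$ be the least minimizing index, and let $E_n$ be the event that some $j\neq W$ attains the minimum. Thus $\{J_n\neq W\}\subseteq E_n$. Given test functions $\lambda_n$, define
\begin{align}
\bar\tau&=\inf\{n\geq0:\lambda_n(K_n,\bY^n)\leq\epsilon\},\\
\tau_j&=\inf\{n\geq0:\lambda_n(S_{j,n},\bY^n)\leq\epsilon\}.
\end{align}
The \emph{minimum distance code} stops at $\bar\tau$ and outputs $J_{\bar\tau}$. We denote its error probability by $P_e$. The test is \emph{monotone} if every $\lambda_n$ is non-decreasing in its first argument. In that case $\bar\tau=\min_j\tau_j$.

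\section{General Achievability Bound}
\label{sec:general}

The assertion of \cite[Th.~1]{ppd} is that an $(l,M,\epsilon)$ code with $l\leq\E[\bar\tau]$ exists whenever
\begin{align}
P(E_n\,|\,K_n,\bY^n)\leq\lambda_n(K_n,\bY^n)\quad\text{for all }n.
\label{eq:orig}
\end{align}
It is written there with $W=1$, which is equivalent by symmetry. The following theorem gives two valid replacements.

\begin{theorem}
\label{thm:general}
Suppose that $\E[\bar\tau]<\infty$. The minimum distance code has average blocklength $\E[\bar\tau]$ and satisfies the following.
\begin{enumerate}
\item[(a)] $P_e\leq\epsilon$ if, for all $n$, on the event $\{\bar\tau\geq n\}$,
\begin{align}
P(E_n\,|\,K_n,\bY^n,\bar\tau\geq n)\leq\lambda_n(K_n,\bY^n).
\label{eq:new}
\end{align}
\item[(b)] $P_e\leq\epsilon/(1-\epsilon)$ if (\ref{eq:orig}) holds, the test is monotone, and the channel has densities of the form
\begin{align}
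p(\by^n|\bx^n)=h_n(d(\bx^n,\by^n),\by^n).
\label{eq:suff}
\end{align}
\end{enumerate}
\end{theorem}

\begin{proof}
(a) This is the usual argument for posterior stopping rules, as in \cite{williamson}. Within $\{\bar\tau\geq n\}$, the event $\{\bar\tau=n\}$ is $\{\lambda_n(K_n,\bY^n)\leq\epsilon\}$. Hence (\ref{eq:new}) gives $P(E_n,\bar\tau=n)\leq\epsilon P(\bar\tau=n)$. Sum over $n$.

(b) Let $B_n=\{\tau_{J_n}=n\}$, an event determined by $(\bX_{J_n}^n,\bY^n)$. Monotonicity gives $\{\bar\tau=n\}\subseteq B_n$.

Condition on $W$, $\bY^n$, and $S_{1,n},\dots,S_{M,n}$. The likelihood (\ref{eq:suff}) is then constant, so $\bX_{J_n}^n$ has the prior law of a codeword conditioned on $d(\cdot,\bY^n)=K_n$. This law depends only on $(K_n,\bY^n)$. Therefore $B_n$ and $\{J_n\neq W\}$ are independent given $(K_n,\bY^n)$.

Since $\lambda_n(K_n,\bY^n)\leq\epsilon$ on $B_n$, (\ref{eq:orig}) yields $P(B_n,J_n\neq W)\leq\epsilon P(B_n)$. Rearranging,
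\begin{align}
\begin{split}
P(B_n,J_n\neq W)&\leq\frac{\epsilon}{1-\epsilon}P(B_n,J_n=W)\\
&\leq\frac{\epsilon}{1-\epsilon}P(\tau_W=n).
\end{split}
\end{align}
Sum over $n$.
\end{proof}

Condition (\ref{eq:suff}) holds for the binary symmetric, binary erasure, and Gaussian channels with their usual distances. The next theorem shows that (\ref{eq:orig}) alone is insufficient, whichever code is used.

\begin{theorem}
\label{thm:counter}
Let $M=2$, let $\epsilon<1/2$, and let $s\geq2/\epsilon$ be an integer. There are a discrete memoryless channel, a codebook distribution, a maximum likelihood distance satisfying (\ref{eq:suff}), and a test satisfying (\ref{eq:orig}), such that
\begin{align}
\E[\bar\tau]\leq(1+2/\epsilon)s^2,
\label{eq:fast}
\end{align}
while every $(l,2,\epsilon')$ VLSF code for this channel has
\begin{align}
l\geq(1-2\epsilon')(s^3-1).
\label{eq:slow}
\end{align}
\end{theorem}

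\begin{proof}
Both alphabets are the integers modulo $q=s^3$. The output is uniform on the $q-1$ symbols other than the input, and the codeword symbols are i.i.d.\ uniform. For $n\geq1$, let
\begin{align}
d(\bx^n,\by^n)=
\begin{cases}
q, & \exists\, i\leq n: x_i=y_i,\\
(x_n-y_n)\bmod q, & \text{otherwise.}
\end{cases}
\end{align}
The likelihood is $(q-1)^{-n}1\{d<q\}$, so a nearest codeword is a most likely one.

By symmetry take $W=1$, and put $R_{j,n}=(X_{jn}-Y_n)\bmod q$. The variables $Y_n,R_{1,n},R_{2,n}$, $n\geq1$, are all independent. Here $S_{1,n}=R_{1,n}$ is uniform on $\{1,\dots,q-1\}$, and $R_{2,n}$ is uniform on $\{0,\dots,q-1\}$. For $1\leq v\leq q-1$,
\begin{align*}
P(E_n,K_n=v)&=P(S_{2,n}=v)P(S_{1,n}\geq v)\leq\frac{q-v}{q(q-1)},\\
P(K_n=v)&\geq P(S_{1,n}=v)P(S_{2,n}=q)\\
&=\frac{1-(1-1/q)^n}{q-1}\geq\frac{n}{(q+n)(q-1)}.
\end{align*}
Conditioning on $\bY^n$ changes neither probability. Hence (\ref{eq:orig}) holds with $\lambda_0=1$ and
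\begin{align}
\lambda_n(v,\by^n)=(q-v)(1/n+1/q).
\end{align}
For $n\geq2s^2/\epsilon$, this test is passed whenever $R_{1,n}$ and $R_{2,n}$ are both at least $q-s^2$. These events are independent over $n$, and each has probability at least $(s^2/q)^2=s^{-2}$. This proves (\ref{eq:fast}).

Now take any $(l,2,\epsilon')$ code, with stopping time $\tau$. Call time $n$ revealing if $Y_n\in\{f_n(U,1),f_n(U,2)\}$. Given $(U,W,\bY^{n-1})$, this has probability at most $1/(q-1)$. Thus some $n\leq\tau$ is revealing with probability at most
\begin{align}
\sum_{n\geq1}\frac{P(\tau\geq n)}{q-1}\leq\frac{l}{q-1}.
\end{align}
If none is, both messages have likelihood $(q-1)^{-\tau}$, and the decoder errs with conditional probability $1/2$. Hence $2\epsilon'\geq1-l/(q-1)$, which is (\ref{eq:slow}).
\end{proof}

For $\epsilon=\epsilon'=1/4$ and $s=20$, \cite[Th.~1]{ppd} promises $l\leq3600$, whereas every code needs $l\geq3999.5$. Choosing $\lambda_n$ with equality in (\ref{eq:orig}) does not help, since this can only decrease $\bar\tau$. Letting $s$ grow with $\epsilon=1/4$ and $\epsilon'=1/3$ shows that monotonicity cannot be dropped from Theorem~\ref{thm:general}(b).

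\section{The Gaussian Channel}
\label{sec:gauss}

Let $\bY=\bX_W+\bZ$, where the noise symbols are i.i.d.\ $\mathcal{N}(0,1/\gamma)$, and let $d$ be the squared Euclidean distance. The power constraint of \cite{ppd} asks that each codeword $\mathbf{c}$ satisfy
\begin{align}
\lim_{n\to\infty}\Vert\mathbf{c}^n\Vert^2/n=1.
\label{eq:power}
\end{align}

Fix $\by^n$ with $n\geq1$. Let $Q$ be the law of a standard normal vector $\bar\bX^n$, and put $D_k=\Vert\bar\bX^k-\by^k\Vert^2$. Then $D_n$ has density $f_{\chi^2_n}(\cdot\,;\nu)$, where $\nu=\Vert\by^n\Vert^2$. Suppressing the argument $\by^n$, define
\begin{align}
\psi_n(v)&=\E_Q\big[e^{-\gamma(D_n-v)/2}\,\big|\,D_n>v\big],
\label{eq:psi}\\
\frac{\lambda_n(v)}{1-\lambda_n(v)}&=(M-1)\psi_n(v).
\label{eq:lambda}
\end{align}
This is the test of \cite[Th.~2]{ppd}. Indeed, the odds defined there are
\begin{align}
(M-1)\frac{f_{\chi^2_n}(v;\nu)\int_v^\infty r(x)\,dx}{r(v)\,Q(D_n>v)},
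\end{align}
with $r(x)=f_\Gamma(x;n/2,2/\gamma)f_{\chi^2_n}(\nu;x)$. By (\ref{eq:series}), $r(x)$ is proportional to $e^{-\gamma x/2}f_{\chi^2_n}(x;\nu)$, which gives (\ref{eq:lambda}). For $m=1,2$, let
\begin{align}
\tau^{(m)}=\inf\{n\geq m:\lambda_n(\Vert\bZ^n\Vert^2,\bY^n)\leq\epsilon\},
\end{align}
computed with i.i.d.\ standard normal inputs. The statement of \cite[Th.~2]{ppd} is the following.\footnote{The infimum in \cite{ppd} includes $n=0$, where the densities are undefined. Setting $\lambda_0=1-1/M$ changes only the case $\epsilon\geq1-1/M$, where guessing suffices. Guessing also covers $M=1$ and $\epsilon=1$. For $\epsilon=0$ and $M\geq2$ the bound is infinite.}

\begin{proposition}
\label{prop:literal}
There is an $(l,M,\epsilon)$ VLSF code that satisfies (\ref{eq:power}) and has $l\leq\E[\tau^{(1)}]$.
\end{proposition}

\begin{proof}
Give message $w$ the codeword $(aw,1,1,\dots)$, where $a=2/\sqrt{\gamma\epsilon}$. Stop at time $1\leq\tau^{(1)}$ and choose the nearest codeword. The error probability is at most $P(|Z_1|\geq a/2)\leq4/(\gamma a^2)=\epsilon$.
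\end{proof}

This proof only shows that (\ref{eq:power}) is too weak to limit a VLSF code. The next theorem uses the Gaussian codebook intended in \cite{ppd} and accounts for the energy actually sent.

\begin{theorem}
\label{thm:gauss}
Let the codeword symbols be i.i.d.\ standard normal. Use the test (\ref{eq:lambda}) for $n\geq2$, and replace it by the constant $1$ for $n<2$. Then the minimum distance code satisfies
\begin{align}
P_e\leq\epsilon,\qquad
\E\big[\Vert\bX_W^{\bar\tau}\Vert^2\big]=\E[\bar\tau]\leq\E[\tau^{(2)}]<\infty.
\end{align}
\end{theorem}

\begin{proof}
For $n\geq2$ and every $\nu\geq0$, the density (\ref{eq:series}) is log-concave \cite{karlin}, \cite[Th.~1]{yu}. Hence the law of $D_n-v$ given $D_n>v$ decreases stochastically in $v$. By (\ref{eq:psi}) the test is monotone, so $\bar\tau\leq\tau_W=\tau^{(2)}$.

The test is passed when $\psi_n\leq1/\beta$, where $\beta=(M-1)(1-\epsilon)/\epsilon$. Removing the conditioning in (\ref{eq:psi}) increases the expectation, so
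\begin{align}
\psi_n(\Vert\bZ^n\Vert^2)\leq e^{-\imath_n},\qquad
\imath_n=\ln\frac{p(\bY^n|\bX_W^n)}{p(\bY^n)}.
\label{eq:info}
\end{align}
The information density $\imath_n$ is a random walk with drift $C=\frac12\ln(1+\gamma)>0$. Thus $\E[\tau^{(2)}]<\infty$. The energy identity holds because $X_{Wn}$ is independent of $\{\bar\tau\geq n\}$.

It remains to verify (\ref{eq:new}) for $n\geq2$. Fix $\bY^n=\by^n$ and let
\begin{align}
A_n=\{\lambda_k(D_k)>\epsilon\text{ for }2\leq k<n\}.
\end{align}
By monotonicity, $\bar\tau\geq n$ exactly when all $M$ codewords lie in $A_n$. Relative to a uniform message and $M$ independent draws from $Q$, the posterior law of the message and the codewords has density proportional to $e^{-\gamma S_{W,n}/2}$.

Under that product law, conditioning on $J_n=j$, $K_n=v$, and $\bar\tau\geq n$ leaves each other codeword with law $Q(\cdot\,|\,D_n>v,A_n)$. Ties have probability zero. By Bayes' rule, the conditional odds of $E_n$ are therefore
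\begin{align}
(M-1)\,\E_Q\big[e^{-\gamma(D_n-v)/2}\,\big|\,D_n>v,A_n\big].
\label{eq:odds}
\end{align}
Conditioning on $A_n$ reweights the law of $D_n$ by $\rho_n(x)=Q(A_n|D_n=x)$, which is non-decreasing by Lemma~\ref{lem:rho} in the Appendix. A non-decreasing weight cannot raise the mean of a decreasing function. Hence (\ref{eq:odds}) is at most $(M-1)\psi_n(v)$. This is (\ref{eq:new}), and Theorem~\ref{thm:general}(a) applies.
\end{proof}

The Appendix serves only to remove a factor $1/(1-\epsilon)$. Without the event $A_n$, the computation (\ref{eq:odds}) gives (\ref{eq:orig}), and Theorem~\ref{thm:general}(b) already yields $P_e\leq\epsilon/(1-\epsilon)$.

The first symbol is excluded because the monotonicity used in \cite[(43)]{ppd} fails there. If $\eta$ is the hazard rate of $D_1$, then $\psi_1'=\gamma\psi_1/2-\eta(1-\psi_1)$. As $v\to0$, we have $\eta\to\infty$ and $\psi_1\to\psi_1(0)<1$, so $\psi_1$ decreases near zero.

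\section{Numerical Analysis}
\label{sec:num}

The simulations in \cite{ppd} estimate $\E[\tau^{(1)}]$. The following bound, which is not needed above, compares this quantity with the one in Theorem~\ref{thm:gauss}.

\begin{proposition}
If $t=\ln\beta-C\geq0$, then $\E[\tau^{(2)}]-\E[\tau^{(1)}]$ is at most
\begin{align}
e^{-t}\left[\frac{t^2+2t+2}{2C}+(1+t)\left(1+\frac1{C^2}\right)\right].
\label{eq:gap}
\end{align}
\end{proposition}

\begin{proof}
Let $\tilde Y$ and $\tilde Z$ be $Y_1$ and $Z_1$ scaled to unit variance. Then $\imath_1=C+(\tilde Y^2-\tilde Z^2)/2$, which has variance $\gamma/(1+\gamma)\leq1$. Put $T_2=(\tilde Y^2+\xi^2)/2$, where $\xi$ is an independent standard normal variable, so that $\imath_1\leq C+T_2$. Let $e^{-T_1}$ be the conditional survival function of $Z_1^2$ given $Y_1$, evaluated at $Z_1^2$. Then $T_1$ and $T_2$ are independent unit exponential variables.

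The two stopping times differ only if $\tau^{(1)}=1$. Bounding the denominator $Q(D_1>v)$ in (\ref{eq:psi}) by one gives $\psi_1(Z_1^2)\geq e^{-T_1-\imath_1}$. So $\tau^{(1)}=1$ implies $T_1+\imath_1\geq\ln\beta$, and hence $T_1+T_2\geq t$. By (\ref{eq:info}), it also implies
\begin{align}
\tau^{(2)}-1\leq\inf\{m\geq1:\imath_{1+m}-\imath_1>T_1\}.
\end{align}
By Wald's identity and Lorden's inequality \cite{lorden}, a random walk whose steps have mean $C>0$ and second moment $\mu_2$ first exceeds a level $b\geq0$ in mean time at most $b/C+\mu_2/C^2$. The difference is therefore at most
\begin{align}
\E\big[(T_1/C+1+C^{-2})\,1\{T_1+T_2\geq t\}\big],
\end{align}
which equals (\ref{eq:gap}) and decreases in $t$.
\end{proof}

Take $\gamma=1$ and $\epsilon=10^{-3}$, as in \cite[Fig.~1]{ppd}. For every $M\geq2^{10}$ we have $t>13.4$, and (\ref{eq:gap}) is below $10^{-3}$ channel uses.

\section{Conclusions}
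\label{sec:concl}

A conditional error bound at each fixed time does not by itself give a VLSF achievability bound. It does so if the conditioning includes that the transmission has not stopped. Up to a factor $1/(1-\epsilon)$, it also does so for monotone tests when the distance determines the likelihood. For the Gaussian codebook, the test of \cite{ppd} meets the target $\epsilon$ when it is applied from the second symbol on. We have not determined whether this codebook attains $\E[\tau^{(1)}]$ for all parameters.

\appendices
\section{Complement to the Proof of Theorem~\ref{thm:gauss}}

The following property is of the kind established by Efron \cite{efron} for sums of log-concave variables. The increments of $D_k$ are not log-concave, so we give a direct proof.

\begin{lemma}
\label{lem:rho}
For $n\geq2$, the function $\rho_n(v)=Q(A_n|D_n=v)$ is non-decreasing.
\end{lemma}

\begin{proof}
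We have $\rho_2=1$. Since $D_k$ has independent increments, for $k\geq2$,
\begin{align*}
\rho_{k+1}(v)=\E_Q\big[\rho_k(D_k)1\{\lambda_k(D_k)>\epsilon\}\,\big|\,D_{k+1}=v\big].
\end{align*}
By induction and the monotonicity of $\lambda_k$, the integrand is non-decreasing in $D_k$. It therefore suffices to show that $Q(D_k>u\,|\,D_{k+1}=v)$ is non-decreasing in $v$ for each $u>0$. This probability is zero for $v\leq u$, so let $w=v-u>0$.

Write the density of $D_k$ as $e^{-a/2}f(a)$. By (\ref{eq:series}), $f'\geq0$ because $k\geq2$. The density of $D_{k+1}-D_k$ is proportional to $e^{-b/2}g(b)$, where $g(b)=\cosh(z\sqrt b)/\sqrt b$ and $z=|y_{k+1}|$. The conditional odds of $D_k>u$ are $N(v)/H(v)$, where
\begin{align}
N(v)&=\int_0^{v-u}f(v-b)g(b)\,db,\\
H(v)&=\int_0^u f(a)g(v-a)\,da.
\end{align}
Put $c=z/(2\sqrt w)$ and $G(b)=\int_0^b g(x)\,dx$. Since $\sinh\leq\cosh$,
\begin{align}
g'(b)&\leq\frac{z\sinh(z\sqrt b)}{2b}\leq c\,g(b) &&\text{for }b\geq w,\\
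c\,G(b)&=\frac{\sinh(z\sqrt b)}{\sqrt w}\leq g(b) &&\text{for }b\leq w.
\end{align}
The first line gives $H'(v)\leq cH(v)$. The second line, followed by integration by parts, gives
\begin{align}
\begin{split}
N'(v)&=f(u)g(w)+\int_0^w f'(v-b)g(b)\,db\\
&\geq c\left[f(u)G(w)+\int_0^w f'(v-b)G(b)\,db\right]\\
&=cN(v).
\end{split}
\end{align}
Hence $(N/H)'\geq0$.
\end{proof}

\end{document}
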